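# HOW FAR THE GRAPH REPRESENTATION OF PSEUDOGRAPHOIDS CAN BE COMPRESSED

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Paz represents any pseudographoid on $n$ nodes by a family of undirected graphs, at most one for each set of nodes. Written as adjacency matrices, these take $m=\binom n2 2^{n-2}$ bits. It is shown that no representation of any kind improves on this by more than a constant factor in the worst case. The number of pseudographoids is $2^{(\beta+o(1))m}$ for a constant $\beta$ with $4/27\le\beta\le1/4$. The lower bound comes from a construction over a finite field. The same construction is shown to be asymptotically optimal in two settings. When the density of elementary independencies tends to zero but is at least $(\ln n)^8/n$, the axioms save half of the bits of an unstructured description. An I-map retaining a fraction $\varepsilon$ of the elementary independencies takes $(1+o(1))\,\varepsilon^2m/(8e\ln2)$ bits in the worst case, as $n\to\infty$ and then $\varepsilon\to0$.

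## 1. Introduction

Let $N$ be a set of $n$ nodes. Consider triples $(x,z,y)$ of disjoint subsets of $N$, with $x$ and $y$ nonempty, read as "$x$ is independent of $y$ given $z$". Juxtaposition denotes union. A *pseudographoid* is a set of triples closed under four axioms [Pearl & Paz, 1986], [Paz, 1987]:

s. **Symmetry:** $(x,z,y)\to(y,z,x)$

d. **Decomposition:** $(x,z,yw)\to(x,z,y)$

in. **Intersection:** $(x,zy,w)\ \&\ (x,zw,y)\to(x,z,yw)$

u. **Weak union:** $(x,z,yw)\to(x,zw,y)$

[Paz, 1987] represents a pseudographoid by the cutsets of a family of graphs with distinct vertex sets. If an absent graph is stored as a complete one, the family occupies

$$m=\sum_{S\subseteq N}\binom{|S|}2=\binom n2 2^{n-2}$$

bits. When space is short, that report suggests keeping an I-map, that is, a subset of the independencies.

The graphs constrain one another, since two nonedges at a common vertex force nonedges in smaller graphs. One might therefore hope to store a vanishing fraction of the bits and deduce the rest. Our purpose is to find out how much can be saved.

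Two conventions apply throughout:

1. All pseudographoids on $N$ are admitted, with no bound on the size of a basis. (A polynomial basis is already a short description.)
2. Only the length of a description is measured. Encoding and decoding may take any amount of time.

The lower bounds rest on the construction in Section 3, and the upper bounds on a converse to it in Section 5. Sections 6, 7 and 8 apply these to all pseudographoids, to sparse ones, and to I-maps. Earlier work is discussed in Section 9.

## 2. Some Definitions

For distinct $a,b\in S\subseteq N$, let $[ab;S]=[ba;S]$ stand for the triple $(a,S-a-b,b)$ together with its symmetric image. Such a triple is *elementary*. There are $m$ elementary triples. The *density* of a set $E$ of them is $|E|/m$.

**Definition:** $E$ is *closed* if, for all $S$ and all distinct $a,b,c\in S$,

$$[ab;S]\in E\ \ \&\ \ [ac;S]\in E\quad\Longrightarrow\quad[ab;S-c]\in E.\tag{1}$$

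**Lemma 1.** Taking elementary triples is a bijection from pseudographoids onto closed sets.

**Proof:** Let $P$ be a pseudographoid and $E$ its set of elementary triples. With $z=S-a-b-c$, the premises of (1) give $(a,z,bc)$ by **in**, and then $(a,z,b)$ by **d**. So $E$ is closed. Moreover,

$$(x,z,y)\in P\iff[ab;xzy]\in E\text{ for all }a\in x,\ b\in y.\tag{2}$$

From left to right, use **u** and **s**. From right to left, use induction on $|x|+|y|$. If the triple is not elementary, we may assume by **s** that $y$ splits into nonempty sets $y_1,y_2$. Then $(x,zy_1,y_2)$ and $(x,zy_2,y_1)$ are in $P$ by induction, and **in** applies. Thus $E$ determines $P$.

Conversely, given a closed set $E$, define $P$ by (2). Axioms **s**, **u** and **in** do not change the set of nodes in a triple, and they hold immediately. For **d**, remove the nodes $c\in w$ one at a time by (1). □

From now on a pseudographoid is identified with its closed set.

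## 3. The Blocks and Their Construction

We split every set $S$ into blocks, so that all consequences of independencies inside a block fall inside one distinguished block of a smaller set.

Fix a prime $q$, and assign to each node $a$ a vector $v_a\in\mathbb F_q^{\,n+2}$. The *height* of a nonzero vector is the index of its last nonzero coordinate. For each $S\subseteq N$ proceed as follows.

1. Let $W(S)=\{w: w\cdot v_a=0\text{ for all }a\notin S\}$. This space has dimension at least 2.

2. Choose a nonzero $w\in W(S)$ of least height. Then choose $w'\in W(S)\setminus\langle w\rangle$ of least height. Break ties by a fixed ordering of all vectors.

3. Partition $S$ into the following $q+1$ *blocks*, some possibly empty:

$$Z(S)=\{a\in S: w\cdot v_a=0\},$$
$$B_\lambda(S)=\{a\in S\setminus Z(S):(w'-\lambda w)\cdot v_a=0\},\qquad\lambda\in\mathbb F_q.$$

The vector $w$ is unique up to a scalar, because two independent vectors of equal height have a nonzero combination of smaller height. So $Z(S)$ does not depend on how ties are broken.

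**Lemma 2.** If $B$ is any block of $S$ and $c\in B$, then $B-c\subseteq Z(S-c)$.

**Proof:** $W(S-c)$ consists of the vectors of $W(S)$ orthogonal to $v_c$. If $c\in Z(S)$, then $w$ lies in $W(S-c)$ and has least height there. Hence $Z(S-c)=Z(S)-c$.

Now let $c\in B_\lambda(S)$ and put $u=w'-\lambda w$. Any vector of $W(S)$ whose height is at most that of $w'$ lies in $\langle w,w'\rangle$. Indeed, subtracting a suitable multiple of $w'$ leaves zero or a vector of smaller height than $w'$, and this lies in $\langle w\rangle$.

The vector $u$ is a nonzero member of $W(S-c)$, of height at most that of $w'$. A vector of least height in $W(S-c)$ therefore lies in $\langle w,w'\rangle$. Since $w\cdot v_c\neq0$, the only vectors of this plane orthogonal to $v_c$ are the multiples of $u$. Hence
$$Z(S-c)=\{a\in S-c:u\cdot v_a=0\}\supseteq B_\lambda(S)-c.\qquad\square$$

**Definition:** The *core* $K$ and the *free set* $F$ are the disjoint sets

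$$K=\{[ab;S]:a,b\in Z(S)\},\qquad F=\{[ab;S]:a,b\in B_\lambda(S)\text{ for some }\lambda\}.$$

**Corollary 3.** $K\cup X$ is a pseudographoid for every $X\subseteq F$.

**Proof:** If $[ab;S]$ and $[ac;S]$ lie in $K\cup F$, then $a,b,c$ lie in one block of $S$. By Lemma 2, $a,b\in Z(S-c)$. So the conclusion of (1) lies in $K$. □

**Lemma 4.** Let $n\ge2$.

(a) The vectors can be chosen so that $|F|\ge m(q-1)^2/q^3$.

(b) They can also be chosen so that
$$|K|\le \frac m{q^2}\qquad\text{and}\qquad|F|\ge m\Big(\frac1q-\frac2{q^2}-\frac2{n-1}\Big).$$

**Proof:** Choose the vectors independently and uniformly. Fix $S$ and condition on the vectors of the nodes outside $S$. This fixes $w$ and $w'$, which are linearly independent. The pairs $(w\cdot v_a,\,w'\cdot v_a)$ for $a\in S$ are then independent and uniform on $\mathbb F_q^2$.

A node of $S$ thus falls in $Z(S)$ with probability $1/q$, and in each $B_\lambda(S)$ with probability $(q-1)/q^2$. The expected sizes of $K$ and $F$ are therefore $m/q^2$ and $m(q-1)^2/q^3$. This proves (a).

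For (b), take any choice with $|K|\le m/q^2$. Each $S$ has $q+1$ blocks, so by convexity

$$|K|+|F|\ge\sum_S\Big(\frac{|S|^2}{2(q+1)}-\frac{|S|}2\Big)\ge\frac m{q+1}-n2^{n-2}=\frac m{q+1}-\frac{2m}{n-1}.$$

Now use $1/(q+1)\ge1/q-1/q^2$. □

## 4. An Example

Take $q=2$ and $N=\{1,\dots,6\}$. Let $v_1,\dots,v_6$ begin with $100,\ 101,\ 101,\ 110,\ 010,\ 111$, all further coordinates being zero. Some of the partitions are:

| $S$ | $w$ | $w'$ | $Z(S)$ | $B_0(S)$ | $B_1(S)$ |
|---|---|---|---|---|---|
| $N$ | 100 | 010 | {5} | {1,2,3} | {4,6} |
| $N-1$ | 010 | 001 | {2,3} | {4,5} | {6} |
| $N-3$ | 010 | 101 | {1,2} | {5,6} | {4} |
| $N-4$ | 110 | 001 | {6} | {1,5} | {2,3} |

The triples $[12;N]$ and $[23;N]$ are free. Selecting both forces $[23;N-1]$ and $[12;N-3]$, which are already in the core.

The pair $\{2,3\}$ is free again in $N-4$. This reuse of a pair on nested sets allows free triples to occur on sets of many different sizes at once.

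## 5. Enclosing a Pseudographoid Between Two Sets

For large $q$, a core of density $1/q^2$ supports a free set of density about $1/q$. The next lemma shows that this square-root relation is best possible. Write $\ell=\ln n$.

**Lemma 5.** There is a sequence $\delta=\delta_n=O(1/\ell)$ with the following property. For all large $n$ and every $\rho$ with $\ell^8/n\le\rho\le1$, there is a family of at most $e^{\delta\rho m}$ pairs $(K,C)$ of sets of elementary triples such that:

(i) every pseudographoid $E$ of density at most $\rho$ satisfies $K\subseteq E\subseteq C$ for some pair;

(ii) in every pair, the densities $\kappa$ of $K$ and $\gamma$ of $C$ satisfy $\gamma\le(1+\delta)\sqrt\kappa+\delta\rho$.

**Proof:** We construct a pair from a given $E$, and then count the pairs that can arise. All implied constants are absolute. Note that the number of pairs $(S,a)$ with $a\in S$ is $n2^{n-1}=4m/(n-1)$.

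*Step 1: the set $K$.* Mark each $S\subseteq N$ independently with probability $\ell^{-2}$. Let $E_0$ consist of the triples $[ab;S]\in E$ with $S$ marked. Let $K$ consist of the conclusions of (1) whose two premises are in $E_0$. Then $K\subseteq E$.

Call $(S,a,b,c)$ a *fork* if $a,b,c$ are distinct and $[ab;S],[ac;S]\in E$. The fork is *missed* if $[ab;S-c]\notin K$.

Fix $[ab;T]\in E$ and an order of $a,b$. Suppose that $(Tc,a,b,c)$ is a fork for exactly $k$ nodes $c\notin T$. These forks can be missed only if none of the $k$ sets $Tc$ is marked. The expected number missed is at most $k(1-\ell^{-2})^k\le\ell^2/e$.

Every fork arises in this way, since $E$ is closed. So the expected total number of missed forks is at most $2|E|\ell^2/e\le\ell^2\rho m$. By Markov's inequality we can fix a marking for which

$$|E_0|\le3\rho m/\ell^2\qquad\text{and at most }3\ell^2\rho m\text{ forks are missed.}$$

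*Step 2: the set $C$.* For each $(S,a)$ put

$$\Gamma=\{b:[ab;S]\in E\},\qquad A_c=\{b\in S-a-c:[ab;S-c]\in K\}\quad(c\in S-a).$$

Call $c\in\Gamma$ *good* if $|\Gamma\setminus A_c|\le\ell^4+1$, and *bad* otherwise. A bad $c$ gives more than $\ell^4$ missed forks $(S,a,b,c)$. Summed over all $(S,a)$, there are thus at most $3\rho m/\ell^2$ bad nodes.

Start with $D=S-a$. While some good $c\in D$ has $|D\cap A_c|<(1-1/\ell)|D|$, record one such $c$ and replace $D$ by $D\cap A_c$. After $t$ rounds $|D|<ne^{-t/\ell}$, so there are at most $\ell^2+1$ rounds. With the final $D$, set

$$D(S,a)=\{c\in D:|D\cap A_c|\ge(1-1/\ell)|D|\}.$$

A node of $\Gamma\setminus D(S,a)$ is either bad or was deleted in some round. Each round deletes at most $\ell^4+1$ nodes of $\Gamma$. Define

$$C_0=\{[ab;S]:b\in D(S,a)\text{ and }a\in D(S,b)\},\qquad Y=E\setminus C_0,\qquad C=C_0\cup Y.$$

Then $E\subseteq C$, which proves (i). Since $\rho\ge\ell^8/n$,

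$$|Y|\le\frac{3\rho m}{\ell^2}+(\ell^2+1)(\ell^4+1)\frac{4m}{n-1}=O(\rho m/\ell^2).$$

*Step 3: the size of $C$.* By the definition of $D(S,a)$,
$$(1-1/\ell)\,|D(S,a)|^2\le\sum_{c\in S-a}|A_c|.$$
Sum this over all $(S,a)$. A triple $[ab;T]\in K$ is counted $2(n-|T|)$ times on the right.

For a uniformly chosen elementary triple $[ab;T]$, the number $n-|T|$ is binomial with parameters $n-2$ and $1/2$. By Hoeffding's inequality it exceeds $(1+1/\ell)n/2$ with probability at most $e^{-n/(2\ell^2)}$, which is below $n^{-4}$ for large $n$. Hence

$$(1-1/\ell)\sum_{S,a}|D(S,a)|^2\le(1+1/\ell)\,n|K|+2m/n^3.$$

By the Cauchy–Schwarz inequality,

$$(2|C_0|)^2\le\Big(\sum_{S,a}|D(S,a)|\Big)^2\le\frac{4m}{n-1}\sum_{S,a}|D(S,a)|^2.$$

Together these give $|C_0|/m\le(1+O(1/\ell))\sqrt\kappa+O(n^{-2})$. Adding $|Y|/m$ and using $n^{-2}\le\rho/\ell$ proves (ii).

*Step 4: the number of pairs.* $E_0$ determines $K$, and hence all the sets $A_c$. These sets and the recorded nodes determine $C_0$. So $(K,C)$ is determined by $E_0$, $Y$ and the records.

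An $m$-element set has at most $(em/s)^s$ subsets of size at most $s$, for $1\le s\le m$. There are therefore $e^{O(\rho m/\ell)}$ choices for $E_0$ and $Y$. Each $(S,a)$ has at most $(n+1)^{\ell^2+1}$ possible records. This gives $e^{O(\ell^3m/n)}\le e^{O(\rho m/\ell)}$ choices for all the records. □

## 6. The Length of a Perfect Representation

Let $p_n$ be the number of pseudographoids on $N$. The least worst-case length of a fixed-length perfect representation is $\lceil\log_2p_n\rceil$ bits.

**Theorem 6.** For every $n\ge2$, $\log_2p_n\ge 4m/27$. The ratio $(\log_2p_n)/m$ is nonincreasing in $n$, and its limit $\beta$ satisfies

$$\frac4{27}\le\beta\le\frac14.$$

**Proof:** The lower bound follows from Corollary 3 and Lemma 4(a) with $q=3$.

For the upper bound, apply Lemma 5 with $\rho=1$. A pair $(K,C)$ encloses at most $2^{(\gamma-\kappa)m}$ sets, and
$$\gamma-\kappa\le\sqrt\kappa-\kappa+2\delta\le\tfrac14+2\delta.$$
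So $\log_2p_n\le(1/4+O(1/\ell))\,m$.

For monotonicity we use the product theorem of [Chung et al., 1986]. It states that if subsets $U_1,\dots,U_k$ of a finite set cover every point at least $r$ times, then any family $\mathcal F$ of subsets satisfies
$$|\mathcal F|^r\le\prod_i|\{E\cap U_i:E\in\mathcal F\}|.$$

Let $n\ge3$. For each node $d$, take the set of triples $[ab;S]$ with $d\notin S$, and the set of those with $d\in S-a-b$. These $2n$ sets cover each elementary triple $n-2$ times. The restriction of a closed set to any one of them, with $d$ erased, is a closed set on $N-d$. Hence $p_n^{\,n-2}\le p_{n-1}^{\,2n}$. Writing $m_n$ for $m$, we have $(n-2)m_n=2n\,m_{n-1}$, and monotonicity follows. □

Thus the $m$ bits of the graph representation can be reduced by a factor of $4-o(1)$, and cannot be reduced by a factor of more than $27/4$.

## 7. Sparse Pseudographoids

At low density the construction and Lemma 5 agree. Let $p_n(\rho)$ count the pseudographoids of density at most $\rho$.

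**Theorem 7.** Suppose $\rho=\rho_n\to0$ and $\rho\ge(\ln n)^8/n$. Put $L=\ln(1/\rho)$. Then

$$\ln p_n(\rho)=\frac{\rho m}2\,\big(L-\ln L+1+o(1)\big).$$

The logarithm of the number of all sets of density at most $\rho$ is $\rho m(L+1+o(1))$. So in this range the axioms save asymptotically one half of the bits.

**Proof:** Put $\xi=\sqrt{\rho L}$ and $\Lambda=\ln(1/\xi)=(L-\ln L)/2$. Then $\xi\to0$ and $\Lambda/L\to1/2$. We must show that $\ln p_n(\rho)=\rho m(\Lambda+\frac12+o(1))$.

*Lower bound.* By the prime number theorem there is a prime $q=(1+o(1))\sqrt{L/\rho}$. Here $q\to\infty$ and $q=o(n)$. Lemma 4(b) therefore gives $|K|\le m/q^2$ and $|F|\ge(1-o(1))m/q$. Let

$$k=\lfloor\rho m-m/q^2\rfloor=\rho m\Big(1-\frac{1+o(1)}L\Big).$$

By Corollary 3, each $k$-element subset of $F$ gives a different pseudographoid of density at most $\rho$. We have $k\to\infty$ and $|F|/k\ge(1-o(1))/\xi\to\infty$. From $\binom{|F|}k\ge(|F|-k)^k/k!$ and Stirling's formula,

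$$\ln p_n(\rho)\ge k\,(\Lambda+1-o(1))=\rho m\,(\Lambda+\tfrac12-o(1)).$$

*Upper bound.* Consider a pair from Lemma 5 that encloses some $E$ of density at most $\rho$. Write $\kappa=t\rho$, with $0\le t\le1$. Then $E\setminus K$ is a subset of $C$ of size at most $(1-t)\rho m$.

Since $0<\xi\le1$, the number of subsets of $C$ of size at most $s$ is at most $\xi^{-s}(1+\xi)^{|C|}\le e^{s\Lambda+\xi|C|}$. By Lemma 5(ii), the logarithm of the number of choices for $E$, divided by $\rho m$, is at most

$$(1-t)\Lambda+(1+\delta)\sqrt{tL}+\delta\xi\ \le\ \Lambda+\frac{(1+\delta)^2L}{4\Lambda}+\delta\xi\ =\ \Lambda+\tfrac12+o(1).$$

The inequality is obtained by maximizing a quadratic in $\sqrt t$. The choice of the pair adds at most $\delta\rho m$ to the logarithm. □

## 8. Approximation by I-maps

**Definition:** An *$\varepsilon$-approximation* of a pseudographoid $E$ is a set $A\subseteq E$ with $|A|\ge\varepsilon|E|$. Let $M(n,\varepsilon)$ be the least size of a family containing an $\varepsilon$-approximation of every pseudographoid on $N$.

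Replacing each $A$ by its closure preserves both conditions, so the approximations may be taken to be pseudographoids. An optimal scheme that asserts no false independency, and always retains a fraction $\varepsilon$ of the elementary ones, uses $\lceil\log_2M(n,\varepsilon)\rceil$ bits.

**Theorem 8.** As $\varepsilon\to0$, both the lower and the upper limit of $\ln M(n,\varepsilon)/m$ for $n\to\infty$ equal

$$(1+o(1))\,\frac{\varepsilon^2}{8e}.$$

**Proof:** *Lower bound.* Put $\theta=e^{-1/2}$. Choose a prime $q$, depending only on $\varepsilon$, with $1/q=(1+o(1))\varepsilon\theta/2$ as $\varepsilon\to0$. Take $K$ and $F$ from Lemma 4(b). Let $X$ be a uniformly random subset of $F$ of size $k=\lfloor\theta|F|\rfloor$.

If $A$ is an $\varepsilon$-approximation of the pseudographoid $K\cup X$, then $A\cap F\subseteq X$ and $|A\cap F|\ge\varepsilon k-m/q^2$. A fixed $j$-element subset of $F$ lies in $X$ with probability at most $\theta^j$. Every $X$ must be served by some $A$ in the family, so

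$$1\le M(n,\varepsilon)\,\theta^{\,\varepsilon k-m/q^2}.$$

It follows that

$$\liminf_{n\to\infty}\frac{\ln M(n,\varepsilon)}m\ \ge\ \frac12\Big(\varepsilon\theta\Big(\frac1q-\frac2{q^2}\Big)-\frac1{q^2}\Big)=(1+o(1))\frac{\varepsilon^2}{8e}.$$

*Upper bound.* Fix $\varepsilon\le1/2$ and apply Lemma 5 with $\rho=1$. Classify each pseudographoid $E$ by an enclosing pair $(K,C)$ and by the number $k=|E\setminus K|$. There are $e^{o(m)}$ classes, so it suffices to treat one class. Put

$$g=|C\setminus K|,\qquad j=\lceil\varepsilon k-(1-\varepsilon)|K|\rceil.$$

If $j\le0$, then $K$ is an $\varepsilon$-approximation for the whole class. Otherwise $1\le j\le k$, and $K$ together with any $j$ members of $E\setminus K$ is an $\varepsilon$-approximation of $E$.

Let $R=\binom gj/\binom kj$. Choose $\lceil mR\rceil$ subsets of $C\setminus K$ of size $j$, independently and uniformly. A given $k$-element subset contains none of them with probability at most $e^{-m}$. There are at most $2^m$ such subsets, so some choice serves the whole class.

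It remains to bound $R$. Put $\tau=(1-\varepsilon)k/g$, so that $1/(2m)\le\tau<1$. Since $j-1<\varepsilon k$,

$$R=\prod_{i=0}^{j-1}\frac{g-i}{k-i}\le\tau^{-j}.$$

By Lemma 5(ii), $g/m\le\sqrt\kappa+2\delta$. Substituting $k=\tau g/(1-\varepsilon)$ in the definition of $j$, and maximizing over $\sqrt\kappa$, gives

$$\frac jm\le\frac{\varepsilon\tau\sqrt\kappa}{1-\varepsilon}-(1-\varepsilon)\kappa+2\delta\tau+\frac1m\le\frac{\varepsilon^2\tau^2}{4(1-\varepsilon)^3}+2\delta\tau+\frac1m.$$

Multiply by $\ln(1/\tau)$, and use $\tau^2\ln(1/\tau)\le1/(2e)$ and $\tau\ln(1/\tau)\le1$. We obtain

$$\frac{\ln R}m\le\frac{\varepsilon^2}{8e(1-\varepsilon)^3}+2\delta+\frac{\ln(2m)}m.$$

Hence $\limsup_{n}\ln M(n,\varepsilon)/m\le\varepsilon^2/(8e(1-\varepsilon)^3)$. □

## 9. Some Remarks

1. The description of independence structures by elementary triples is standard; see [Matúš, 1997]. Lemma 1 restates, in that language, the idea of one graph per vertex set from [Paz, 1987]. It is included for completeness.

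2. The closest earlier count known to us is in [Boege & Kahle, 2020]. There the logarithm of the number of gaussoids is placed between $\Omega(n2^n)$ and $O(n^22^n)$. Gaussoids satisfy (1), so this gives $\log p_n=\Omega(m/n)$. An easy improvement is to take all $[ab;S]$ with $|S|<\lceil n/2\rceil$ and any selection of those with $|S|=\lceil n/2\rceil$. This gives $\Omega(m/\sqrt n)$. Theorem 6 gains a further factor of order $\sqrt n$ and reaches the true order.

3. Two ideas in Section 3 come from elsewhere. Splitting points according to the $q+1$ lines of a two-dimensional quotient space is the device used in [Ellis, Ivan & Leader, 2024] to build dense daisy-free hypergraphs within one layer of the cube. Assigning to each set its best member of a random collection was suggested by the nearest-centre construction of irredundant subcubes in [Ellis, 2011]. Here the ordering by height makes the partitions of all layers compatible, which is the content of Lemma 2.

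4. Step 2 of Lemma 5 adapts the container argument of [Kleitman & Winston, 1982]. That method was applied to counting matroids in [Bansal, Pendavingh & van der Pol, 2015].

5. The lower limit on $\rho$ in Theorem 7 is necessary up to its logarithmic factor. Choose $k=\lfloor\rho m\rfloor$ elementary triples so that no two have both the same set $S$ and a common node in their pairs. Such a set is closed vacuously. Each choice excludes fewer than $2n$ triples, so for $\rho=o(1/n)$ there are at least $(m-2nk)^k/k!\ge\binom mk e^{-o(k)}$ such sets. In that range the axioms save asymptotically nothing.

## 10. Possible Extensions

Replacing each conditioning set $z$ of a pair $a,b$ by $N-a-b-z$ exchanges rule (1) with the elementary composition rule; see [Boege, 2025]. Theorems 6, 7 and 8 therefore also hold for sets of elementary triples closed under that rule.

The lower bounds do not extend to graphoids, which also satisfy contraction:
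$$(x,zy,w)\ \&\ (x,z,y)\to(x,z,yw).$$
To see this, let $\Gamma(S,a)=\{b:[ab;S]\in E\}$. In a graphoid, $c\in\Gamma(S,a)$ implies
$$\Gamma(S,a)=\{c\}\cup\Gamma(S-c,a).$$
One inclusion is (1). The other is contraction followed by weak union. It thus suffices to record, for each $(S,a)$, one member of $\Gamma(S,a)$ or the fact that it is empty. This takes $O(m\log n/n)$ bits. By Theorem 6, no such saving is available without contraction.

## 11. Problems for Further Study

1. Determine $\beta$. The bounds of Theorem 6 differ by a factor of $27/16$. We conjecture that $\beta=4/27$.

2. Describe $p_n(\rho)$ for $\rho$ of order $1/n$, between the range of Remark 5 and that of Theorem 7.

3. Can the description lengths in Theorems 7 and 8 be attained while answering each membership query in time polynomial in $n$?
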